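\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks, citecolor=red]{hyperref}
\numberwithin{equation}{section}

\newcommand{\innerp}[1]{\langle {#1} \rangle}
\newcommand{\norm}[1]{\|{#1}\|_2}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\vA}{{\mathbf A}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}


\begin{document}
\title[The RIP threshold for an arbitrary generator]{The RIP threshold of subsampled circulant matrices for an arbitrary generator}
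\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give upper and lower bounds for the expected restricted isometry constants of a randomly subsampled $n\times n$ circulant matrix whose generator has i.i.d.\ entries of mean zero and variance one. No further assumption is made on the distribution. If some moment of order $p>2$ is finite, then $m\asymp\kappa s\log n$ rows, drawn with replacement, are necessary and sufficient for the RIP of order $s\ge2$, as long as $\kappa s\le n/\log^3n$. Here $\kappa$ is an explicit tail parameter. For bounded generators $\kappa\asymp1$, so the bound $s\log^2s\log n$ of Huang, Pang and Xu is replaced by the optimal one. We also obtain the exact order of the threshold for Weibull and polynomial tails.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Compressed sensing}
A vector $x\in\C^n$ is $s$-sparse if the number $\|x\|_0$ of its nonzero entries is at most $s$. Compressed sensing asks for matrices $\Phi\in\C^{m\times n}$ with few rows such that every sparse $x$ can be computed efficiently and stably from $\Phi x$. The usual criterion involves the constant
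\[
\delta_s(\Phi)=\sup\big\{\,\big|\norm{\Phi x}^2-1\big|:\ \norm{x}=1,\ \|x\|_0\le s\big\}.
\]
When it is small, $\Phi$ has the restricted isometry property (RIP) of order $s$. This property gives recovery guarantees for $\ell_1$-minimization and for greedy and thresholding algorithms. Matrices with independent subgaussian entries have it for $m\gtrsim s\log(en/s)$, which is optimal. We refer to \cite{FR} for this theory.

A subsampled convolution can be applied with the fast Fourier transform and needs only $n$ random variables to generate its entries. We determine how the number of rows needed for its RIP depends on the distribution of these variables.

\subsection{Related work}
Index coordinates by $\Z_n$. The circulant matrix with generator $\xi\in\C^n$ is $\vA_\xi=(\xi_{t-l})_{t,l\in\Z_n}$, so that $\vA_\xi x=\xi*x$. For a multiset $\Omega=(t_1,\dots,t_m)$ in $\Z_n$, put $P_\Omega v=(v_{t_i})_{i\le m}$ and
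\[
\Phi_\xi=\frac1{\sqrt m}P_\Omega\vA_\xi .
\]

For a fixed set $\Omega$ and a Rademacher generator, Rauhut, Romberg and Tropp \cite{RRT} obtained the RIP with $m\gtrsim(s\log n)^{3/2}$. Krahmer, Mendelson and Rauhut \cite{KMR} lowered this to $s\log^2s\log^2n$ for all subgaussian generators. Random $\Omega$ was studied by Romberg \cite{Rom} and by Mendelson, Rauhut and Ward \cite{MRW}. The latter proved the null space property, which is weaker than the RIP, with $m\gtrsim s\log(en/s)$ when $s\lesssim\sqrt{n/\log n}$.

Our starting point is the theorem of Huang, Pang and Xu \cite{HPX}. They take a bounded generator and independent uniform $t_1,\dots,t_m$. Combining \cite{KMR} with a sampling theorem of Haviv and Regev \cite{HR}, they show that $\delta_s(\Phi_\xi)\le\delta$ with high probability if
\begin{equation}\label{eq:HPX}
m\gtrsim\delta^{-2}\log^2(1/\delta)\,s\log^2(s/\delta)\log n,\qquad s\lesssim n/\log^4n .
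\end{equation}
For flat orthogonal matrices, Burstein, Iosevich and Krause \cite{BIK} have recently improved the count of \cite{HR} to $s\log(2s)\log(2en/s)$.

Less is known for heavier tails. For tails of order $\exp(-u^\alpha)$ with $\alpha<2$ and fixed $\Omega$, the results of Dai, Su, Ulyanov and Wang \cite{DSUW} and of Dai and Su \cite{DS} require $m\gtrsim s^{2/\alpha}\log^{4/\alpha}n$, which is superlinear in $s$. We know of no earlier RIP theorem for generators with polynomial tails. Heavy-tailed matrices with independent columns are treated in \cite{ALPT,GLPT}.

\subsection{Main results}
We use the sampling model of \cite{HPX}: unless $\Omega$ is declared fixed, $t_1,\dots,t_m$ are independent, uniform on $\Z_n$, and independent of $\xi$. The entries of $\xi$ are independent copies of a complex random variable $X$ with
\[
\E X=0,\qquad \E|X|^2=1.
\]
The law of $X$ may depend on $n$. We write $\delta_s=\delta_s(\Phi_\xi)$. Let
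$Q(u)=\inf\{v\ge0:\PP(|X|^2>v)\le u\}$ be the nonincreasing rearrangement of $|X|^2$, and define
\begin{equation}\label{eq:kappa}
\kappa=\sup_{s/n\le a\le1}\ \frac{1}{a\log(e/a)}\int_0^aQ(u)\,du .
\end{equation}
Taking $a=1$ shows that $\kappa\ge1$. One may think of $\kappa$ as a squared subgaussian constant of $X$, tested only on events of probability at least $s/n$. It is finite for every law. We also put
\[
L=\log\frac{en}{s},\qquad \mu=\frac{\log n}{\log(n/m)},\qquad \theta=\frac{\mu\,\kappa\, sL}{m}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,n_0>0$ such that, for every law of $X$, all $n\ge n_0$, $1\le s\le n$ and $\log n\le m\le n/\log^{3/2}n$,
\begin{equation}\label{eq:main}
c\,\theta-1\ \le\ \E\delta_s\ \le\ C\big(\E\delta_1+\sqrt\theta+\theta\big).
\end{equation}
The term $\E\delta_1$ can be deleted in each of the following cases:
\begin{itemize}
\item[(a)] $s\ge\log n$;
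\item[(b)] $\E|X|^p\le M^p$ for some $p>2$, with $C$ then depending on $p$ and $M$.
\end{itemize}
\end{theorem}

The quantity $\delta_1$ involves only the column norms, and $\delta_1\le\delta_s$. Hence
$1+\E\delta_s\asymp1+\E\delta_1+\theta$ for all laws, with absolute constants. In cases (a) and (b), $\E\delta_s$ is small when $\theta$ is small and large when $\theta$ is large.

Let $m_*$ be the least $m$ for which $\E\delta_s\le\delta$. We shall see that $\E\delta_s$ is nonincreasing in $m$, so $m_*$ is a threshold.

\begin{theorem}\label{thm:threshold}
Suppose that $\E|X|^p\le M^p$ with $p>2$, and let $0<\delta\le1/2$. If $n\ge n_0(p,M,\delta)$, $s\ge2$ and $\kappa s\le n/\log^3n$, then
\[
c\,\kappa\,s\log n\ \le\ m_*\ \le\ C(p,M)\,\delta^{-2}\kappa\,s\log n ,
\]
where $c>0$ is absolute.
\end{theorem}

Evaluating \eqref{eq:kappa} gives the following orders, with constants depending on the law and on $\delta$. The tail conditions refer to large $u$.
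\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
law of $X$ & $\kappa$ & $m_*$\\ \hline
bounded or subgaussian & $1$ & $s\log n$\\
$-\log\PP(|X|>u)\asymp u^\alpha$, \ $0<\alpha<2$ & $L^{2/\alpha-1}$ & $sL^{2/\alpha-1}\log n$\\
$\PP(|X|>u)\asymp u^{-\beta}$, \ $\beta>2$ & $(n/s)^{2/\beta}L^{-1}$ & $s(n/s)^{2/\beta}L^{-1}\log n$
\end{tabular}
\end{center}

Markov's inequality turns the upper bounds into statements in probability. For light tails the failure probability is much smaller.

\begin{theorem}\label{thm:subg}
Suppose that $\E\exp(|X|^2/B^2)\le2$. Let $0<\delta\le1/2$, $n\ge n_0(B,\delta)$, $1\le A\le\log(es)$ and $As\le n/\log^3n$. If
\[
C(B)\,\delta^{-2}A\,s\log n\le m\le n,
\]
then $\delta_s\le\delta$ with probability at least $1-n^{-A}$.
\end{theorem}

With $A=1$, this removes the factor $\log^2(1/\delta)\log^2(s/\delta)$ from \eqref{eq:HPX}, drops boundedness and widens the range of $s$. The choice $A=\log(es)$ is allowed whenever $s\le n/\log^4n$. It gives a failure probability of the same form as in \cite{HPX} and still saves a factor $\log s$.

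The proof isolates one deterministic parameter $h(\Omega)$. It compares the operator norm of $P_\Omega\vA_x$ with a norm of $x$ whose main term is the $L_4$ norm of the Fourier transform. We split $\xi$ at the quantile $s/n$. The small entries form a subgaussian vector, and we use $h(\Omega)$ to chain over the signal $x$. For the large entries we use $\xi*x=x*\xi$ and apply the same comparison to the generator. Neither step loses a logarithm. For random rows $h(\Omega)\lesssim\mu$, and repeated rows force the same factor in the lower bound.

Several tools are borrowed. The decoupling and chaining scheme comes from \cite{KMR}. The $L_4$ entropy estimate follows Bourgain \cite{Bou}. Lemma \ref{lem:descent} is a version of the multiscale descent of Burstein, Iosevich and Krause \cite{BIK}. The sampling inequality \eqref{eq:sampling} is a with-replacement analogue of Talagrand's results on random restrictions of operators \cite{Tal95}; see also \cite{GMPT} for uniform convexity in chaining. We prove the versions that we need.

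\begin{remark}
Heavy-tailed circulant matrices can do better than unstructured ones. Let $\PP(|X|>u)\asymp u^{-\beta}$ with $2<\beta\le4$. An $m\times n$ matrix of independent copies of $X$ has an entry of order $(mn)^{1/\beta}$. If $m=o(n)$, this is much larger than $\sqrt m$, and even the RIP of order one fails. For $\Phi_\xi$ and $s\le n^{1-\varepsilon}$, order $s(n/s)^{2/\beta}=o(n)$ rows suffice.
\end{remark}

\begin{remark}\label{rem:sidon}
Theorem \ref{thm:main} also holds, with $\mu$ replaced by $1$, when $\Omega$ is a fixed Sidon set. This means that each element of $\Z_n$ has at most two ordered representations as a sum of two elements of $\Omega$. Such sets are explicitly known for all $m\le c\sqrt n$ \cite{ET}.
\end{remark}

\begin{remark}
We do not claim that the dependence on $\delta$ is sharp for each law. The lower bounds concern the RIP; $\ell_1$-recovery can succeed without it \cite{LM}. The appearance of $\log n$ instead of $\log(en/s)$ is due to sampling with replacement, and it matters only when $s=n^{1-o(1)}$.
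\end{remark}

\section{Preliminaries}
We assume throughout that $n$ exceeds a large absolute constant. Constants in $\lesssim$ are absolute unless we say otherwise. A random variable $Y$ is $B$-subgaussian if $\E\exp(|Y|^2/B^2)\le2$. If the $Y_j$ are independent, centered and $B$-subgaussian, then $\sum_ja_jY_j$ is $CB\norm{a}$-subgaussian. For $U$ uniform on $(0,1)$, the variable $Q(U)$ has the law of $|X|^2$, and
\[
\PP(|X|^2>Q(a))\le a\le\PP(|X|^2\ge Q(a)).
\]

Write $\hat x(\omega)=\sum_lx_le^{-2\pi\ii l\omega/n}$ and $\|\hat x\|_{L_q}=(n^{-1}\sum_\omega|\hat x(\omega)|^q)^{1/q}$, so that $\|\hat x\|_{L_2}=\norm{x}$. The norms $\|\cdot\|_q$ use counting measure, and $\|\cdot\|$ is the operator norm. Let $D_s=\{x\in\C^n:\norm{x}\le1,\ \|x\|_0\le s\}$. Then
\begin{equation}\label{eq:radius}
\|\hat x\|_\infty\le s^{1/2},\qquad\|\hat x\|_{L_4}\le s^{1/4}\qquad(x\in D_s).
\end{equation}

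\begin{definition}
For $x\in\C^n$ put $V_x=P_\Omega\vA_x$ and
\[
\|x\|_*=\|\hat x\|_{L_4}+\frac{\|\hat x\|_\infty}{\log n}.
\]
Let $h(\Omega)$ be the least $h\ge1$ such that $\|V_x\|^2\le h\|x\|_*^2$ for all $x\in\C^n$.
\end{definition}

Note that $\sqrt m\,\Phi_\xi x=V_\xi x=V_x\xi$. Taking for $x$ the basis vector $e_0$ shows that no point occurs in $\Omega$ more than $4h(\Omega)$ times.

For a compact subset $T$ of a normed space with metric $d$, recall that
\[
\gamma_2(T,d)=\inf\sup_{x\in T}\sum_{k\ge0}2^{k/2}\dist(x,T_k),
\]
where the infimum is over $T_k\subset T$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$. We use three standard facts \cite[Chapter 2]{TalBook}. Allowing $T_k\not\subset T$ changes $\gamma_2$ by at most a factor $2$. Next, $\gamma_2(T,d_1+d_2)\lesssim\gamma_2(T,d_1)+\gamma_2(T,d_2)$. Finally, $\gamma_2(T,d)\lesssim\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$, where $\mathcal N(u)$ is the covering number of $T$ at radius $u$.

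The following theorem is needed only for Theorem \ref{thm:subg}.

\begin{theorem}[{\cite[Theorem 3.1]{KMR}}]\label{thm:KMR}
Let $\xi$ have independent, centered, $B$-subgaussian entries of variance one. For a set $\mathcal A$ of matrices, let $\gamma=\gamma_2(\mathcal A,\|\cdot\|)$, and let $d_F$ and $d$ be the suprema of the Frobenius and operator norms on $\mathcal A$. Then for $u>0$,
\[
\sup_{W\in\mathcal A}\big|\norm{W\xi}^2-\E\norm{W\xi}^2\big|\le c_1\big(\gamma(\gamma+d_F)+d_Fd\big)+u
\]
outside an event of probability at most $2\exp\big(-c_2\min\{u^2d^{-2}(\gamma+d_F)^{-2},ud^{-2}\}\big)$. The constants $c_1,c_2>0$ depend only on $B$.
\end{theorem}

The next lemma approximates a Fourier transform at all scales with a single budget. The idea of keeping one potential across the scales is that of \cite{BIK}.

\begin{lemma}\label{lem:descent}
Let $r\ge2$ and $1/r+1/r'=1$. There are sets $\{0\}=\mathcal G_0\subset\mathcal G_1\subset\dots\subset\C^n$ with $|\mathcal G_N|\le n^{3N}$ and the following property. If $\|x\|_{r'}\le n^{-1/r}$, then there are integers $0=N_0\le N_1\le\dots\le N_n$ and vectors $x^{(j)}\in\mathcal G_{N_j}$ such that
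\[
\|\hat x-\hat x^{(j)}\|_\infty\le2^{-j}\quad(0\le j\le n),\qquad\sum_{j=1}^n4^{-j}N_j\le6r .
\]
\end{lemma}
\begin{proof}
Regard $\C^n$ as a real space with inner product $\re\innerp{\cdot,\cdot}$, and let $\Psi(v)=\frac12\|v\|_r^2$. At $v\ne0$, the second derivative of $\Psi$ in a direction $w$ is at most $(r-1)\|v\|_r^{2-r}\sum_l|v_l|^{r-2}|w_l|^2$. H\"older's inequality therefore gives
\begin{equation}\label{eq:smooth}
\Psi(v+w)\le\Psi(v)+\re\innerp{\nabla\Psi(v),w}+\frac r2\|w\|_r^2 .
\end{equation}
Let $\mathcal U$ consist of the $n$ characters $(e^{2\pi\ii l\omega/n})_l$ multiplied by $\pm1,\pm\ii$. Put $\tau_j=2^{-j}n^{-2/r}/(2r)$. Let $\mathcal G_N$ be the set of all $\nabla\Psi(v)$, where $v$ is a sum of at most $N$ vectors $\tau_ju$ with $1\le j\le n$ and $u\in\mathcal U$. Then $|\mathcal G_N|\le(4n^2+1)^N\le n^{3N}$.

Since $\|\hat x\|_\infty\le\|x\|_1\le1$, we can take $x^{(0)}=0$. The potential $F(v)=\Psi(v)-\re\innerp{x,v}$ satisfies $F(0)=0$ and $F\ge-\frac12\|x\|_{r'}^2\ge-\frac12n^{-2/r}$.

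Start at $v=0$ and run through stages $j=1,\dots,n$ without resetting $v$. In stage $j$, as long as some Fourier coefficient of $x-\nabla\Psi(v)$ has modulus above $2^{-j}$, choose $u\in\mathcal U$ with $\re\innerp{x-\nabla\Psi(v),u}\ge2^{-j-1}$ and replace $v$ by $v+\tau_ju$. By \eqref{eq:smooth}, this lowers $F$ by at least
\[
\tau_j2^{-j-1}-\frac r2\tau_j^2n^{2/r}=\frac{4^{-j}n^{-2/r}}{8r}.
\]
Thus each stage ends, and the numbers $d_j$ of updates satisfy $\sum_j4^{-j}d_j\le4r$. Let $x^{(j)}$ be $\nabla\Psi(v)$ at the end of stage $j$, and let $N_j=d_1+\dots+d_j$. Then $\sum_j4^{-j}N_j\le\frac43\sum_j4^{-j}d_j\le6r$.
\end{proof}

\begin{lemma}\label{lem:gamma}
For $1\le s\le n$ we have $\gamma_2(D_s,\|\cdot\|_*)\lesssim\sqrt{sL}$.
\end{lemma}
\begin{proof}
We treat the two terms of $\|\cdot\|_*$ separately.

\emph{The norm $\|\hat x\|_{L_4}$.} We combine Maurey's method with interpolation, as in \cite{Bou}. Each $x\in D_s$ is the mean of a random vector $z$ with values in $\{0\}\cup\{\pm\sqrt{2s}\,e_l,\pm\ii\sqrt{2s}\,e_l:l\in\Z_n\}$. Let $y$ be the average of $k$ independent copies of $z$, where $1\le k\le s$. Since $|\hat z|\le\sqrt{2s}$, Hoeffding's inequality at each frequency gives $\E\|\hat x-\hat y\|_{L_6}^6\lesssim(s/k)^3$.

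There are at most $\binom{4n+k}{k}\le(5en/k)^k$ possible averages. Hence $D_s$ splits into at most this many cells of $L_6$-diameter $\lesssim\sqrt{s/k}$. Their $L_2$-diameter is at most $2$. As $\|f\|_{L_4}\le\|f\|_{L_2}^{1/4}\|f\|_{L_6}^{3/4}$, their $L_4$-diameter is at most $C_0(s/k)^{3/8}$, for an absolute $C_0\ge1$.

For $C_0\le u\le C_0s^{3/8}$, take $k=\lceil s(C_0/u)^{8/3}\rceil$ to get
\[
\log\mathcal N(u)\lesssim su^{-8/3}(L+\log u).
\]
For larger $u$ we have $\mathcal N(u)=1$ by \eqref{eq:radius}. For $u<C_0$, intersect the cells for $k=s$ with the $\binom ns$ coordinate subspaces of complex dimension $s$. A volume comparison in each piece gives $\log\mathcal N(u)\lesssim sL+s\log(3C_0/u)$. Since $\int_1^\infty u^{-4/3}\sqrt{1+\log u}\,du<\infty$, the entropy integral is $\lesssim\sqrt{sL}$.

\emph{The norm $\|\hat x\|_\infty$.} Let $r=L+1$. For $x\in D_s$ we have $\|x\|_{r'}\le s^{1/2-1/r}\le e\sqrt s\,n^{-1/r}$, so Lemma \ref{lem:descent} applies to $x/(e\sqrt s)$. Put $J=\lceil2\log_2n\rceil$. For $k<J$ set $b_k=\lfloor2^k/(3\log_2n)\rfloor$ and $T_k=e\sqrt s\,\mathcal G_{b_k}$. Then $T_0=\{0\}$ and $|T_k|\le2^{2^k}$.

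If $N_J\le b_k$, then $\dist(x,T_k)\le e\sqrt s\,2^{-J}$. Otherwise $N_{j-1}\le b_k<N_j$ for some $1\le j\le J$. In that case $\dist(x,T_k)\le e\sqrt s\,2^{1-j}$ and $2^k<3N_j\log_2n$. Grouping the $k$ according to $j$ and using Cauchy--Schwarz, we obtain
\[
\sum_{k<J}2^{k/2}\dist(x,T_k)\lesssim\sqrt s+\sqrt{s\log n}\sum_{j=1}^J2^{-j}\sqrt{N_j}\lesssim\sqrt{sL}\,\log n .
\]
For $k\ge J$, a volume comparison in real dimension $2n$ gives a net $T_k$ with at most $2^{2^k}$ points and mesh $3\sqrt s\,2^{-2^k/(2n)}$. Since $n\le2^{k/2}$, these levels contribute $\lesssim\sqrt s$. Dividing by $\log n$ completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:threshold} and \ref{thm:subg}}
We begin with the obstruction, which explains the form of $\kappa$. A sparse vector can be aligned with the largest entries of one row, or with moderately large entries of several rows at once. Put
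\[
\kappa_0=\sup_{s/n\le a\le1}\frac{Q(a)}{\log(e/a)} .
\]
The function $Q$ is nonincreasing, $a\log(e/a)$ is increasing on $(0,1]$, and $\int_0^a\log(e/u)\,du\le2a\log(e/a)$. It follows that
\begin{equation}\label{eq:kappa0}
\kappa_0\le\kappa\le2\kappa_0+\frac{n}{sL}\int_0^{s/n}Q(u)\,du .
\end{equation}

\begin{prop}\label{prop:lower}
Let $\Omega$ be a fixed multiset in which at least $\log n$ distinct points occur at least $w\ge1$ times each. Then
\[
\PP\Big(1+\delta_s\ge\frac{w\kappa_0sL}{128\,m}\Big)\ge\frac12,\qquad 1+\E\delta_s\gtrsim\frac{w\kappa sL}{m}.
\]
\end{prop}
\begin{proof}
For every set $I$ of such points,
\begin{equation}\label{eq:rows}
m(1+\delta_s)\ge w\sup_{x\in D_s}\sum_{t\in I}|(\xi*x)_t|^2 .
\end{equation}
When $|I|=1$, the supremum is the sum $S$ of the $s$ largest values of $|\xi_j|^2$. We use twice that a binomial variable with mean at least $s$ is at least $s$ with probability at least $1/2$ \cite{KB}. Choose $a\in[s/n,1]$ with $Q(a)\ge\kappa_0q/2$, where $q=\log(e/a)$.

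Suppose that $q>L/8$. With probability at least $1/2$, at least $s$ entries satisfy $|\xi_j|^2\ge Q(a)$. Then $S\ge sQ(a)\ge\kappa_0sL/16$.

Suppose instead that $q\le L/8$. Take $I$ of size $k=\lfloor L/(8q)\rfloor$, so that $L/(16q)\le k\le\log n$. For some $\sigma\in\{\pm1,\pm\ii\}$,
\[
\PP\big(\re(\sigma X)\ge\tfrac12\sqrt{Q(a)}\big)\ge a/4\ge e^{-2q}.
\]
Since $|I-I|\le k^2$, a greedy choice gives at least $n/k^2$ indices $l$ for which the sets $I-l$ are disjoint. Call such an index good if $\re(\sigma\xi_{t-l})\ge\frac12\sqrt{Q(a)}$ for all $t\in I$. The number of good indices is binomial. Because $L\ge8k$, its mean is at least
\[
nk^{-2}e^{-2qk}\ge sk^{-2}e^{3L/4-1}\ge s .
\]
So there are $s$ good indices with probability at least $1/2$. If $x$ is their indicator divided by $\sqrt s$, then
\[
\sum_{t\in I}|(\xi*x)_t|^2\ge ksQ(a)/4\ge\kappa_0sL/128 .
\]
This proves the first assertion.

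For the second, represent $|\xi_j|^2$ as $Q(U_j)$ with independent uniform $U_j$. Let $Y_j$ count the indices $j'\ne j$ with $U_{j'}\le s/n$. The $s$ largest of $N\ge1$ nonnegative numbers carry at least a fraction $\min\{1,s/N\}\ge s/(s+N-1)$ of their sum. Hence
\[
S\ge\sum_jQ(U_j)\one_{\{U_j\le s/n\}}\frac{s}{s+Y_j}.
\]
Here $Y_j$ is independent of $U_j$ and $\E Y_j\le s$. Jensen's inequality gives $\E S\ge\frac n2\int_0^{s/n}Q$. Combine this with \eqref{eq:rows}, the first assertion and \eqref{eq:kappa0}.
\end{proof}

The next proposition contains all that we need about the random rows.

\begin{prop}\label{prop:omega}
Let $\log n\le m\le n/\log^{3/2}n$.
\begin{itemize}
\item[(i)] For every $A\ge1$, $\PP\big(h(\Omega)>CA\mu\big)\le n^{-A}$. In particular $\E h(\Omega)\lesssim\mu$.
\item[(ii)] With probability at least $1/2$, at least $\log n$ distinct points occur at least $\max\{1,\mu/8\}$ times each in $\Omega$.
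\end{itemize}
\end{prop}
\begin{proof}
Let $\rho=m/n$. Then $\rho^\mu=1/n$ and $1\le\mu\le\log n\le\rho^{-2/3}$.

(i) For $E\subset\Z_n$, the count $\nu(E)=\#\{i:t_i\in E\}$ is binomial with mean $\rho|E|$. For positive $y\ge e\rho^{5/6}|E|$, Chernoff's bound gives
\[
\PP(\nu(E)\ge y)\le(e\rho|E|/y)^y\le n^{-y/(6\mu)} .
\]
Take the sets $\mathcal G_N$ of Lemma \ref{lem:descent} with $r=4$, and put $E(g,j)=\{t:|\hat g(t)|>2^{1-j}\}$. By a union bound,
\begin{equation}\label{eq:count}
\nu(E(g,j))\le e\rho^{5/6}|E(g,j)|+6\mu(4N+A+2)
\end{equation}
holds for all $N\ge0$, $g\in\mathcal G_N$ and $1\le j\le n$, except with probability at most $\sum_Nn^{3N+1}n^{-4N-A-2}\le n^{-A}$. Assume \eqref{eq:count} from now on.

Let $\|z\|_{4/3}=n^{-1/4}$. Apply Lemma \ref{lem:descent} to $z$ and set $E_j=E(z^{(j)},j)$. Then
$\{|\hat z|>3\cdot2^{-j}\}\subset E_j\subset\{|\hat z|>2^{-j}\}$. Since $|\hat z|\le1$, we have pointwise
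\[
|\hat z|^2\le36\sum_{j=1}^n4^{-j}\one_{E_j}+9\cdot4^{-n},\qquad\sum_{j=1}^n4^{-j}\one_{E_j}\le\frac43|\hat z|^2 .
\]
Sum the first inequality over $\Omega$, and then use \eqref{eq:count} and the second inequality. This gives
\[
\sum_{i=1}^m|\hat z(t_i)|^2\lesssim\rho^{5/6}\sum_{t\in\Z_n}|\hat z(t)|^2+\mu\sum_{j=1}^n4^{-j}(N_j+A)+1\lesssim\rho^{5/6}n\norm{z}^2+A\mu .
\]
By homogeneity, for every $z\in\C^n$,
\begin{equation}\label{eq:sampling}
\sum_{i=1}^m|\hat z(t_i)|^2\lesssim\rho^{5/6}n\norm{z}^2+A\mu\sqrt n\,\|z\|_{4/3}^2 .
\end{equation}

Given $x\in\C^n$ and a unit vector $v$, choose $z_\omega=\hat x(-\omega)\hat v(-\omega)/n$, so that $\hat z=x*v$. By Parseval and H\"older, $n\norm{z}^2\le\|\hat x\|_\infty^2$ and $\sqrt n\,\|z\|_{4/3}^2\le\|\hat x\|_{L_4}^2$. Therefore
\[
\|V_x\|^2\lesssim\rho^{5/6}\|\hat x\|_\infty^2+A\mu\|\hat x\|_{L_4}^2 .
\]
Finally, $\log n\le\rho^{-2/3}$ and $\log(1/\rho)\le6\rho^{-1/6}$ imply $\rho^{5/6}\le6\mu/\log^2n$. Hence $h(\Omega)\lesssim A\mu$.

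(ii) If $\mu\le8$, it is enough that the first $\lceil\log n\rceil$ draws are distinct. This fails with probability at most $\lceil\log n\rceil^2/n$. If $\mu>8$, let $w=\lfloor\mu/4\rfloor$. Then $\mu/8\le w\le\min\{m,1/\rho\}$. A given point occurs at least $w$ times with probability at least
\[
\binom mw n^{-w}(1-1/n)^m\ge\frac12\Big(\frac\rho w\Big)^w\ge\frac12\rho^{2w}\ge\frac1{2\sqrt n}.
\]
These events are negatively correlated for distinct points. Indeed, given that one point occurs $y$ times, the multiplicity of another is binomial with parameters $m-y$ and $1/(n-1)$, which is stochastically decreasing in $y$. So the number of points occurring at least $w$ times has mean at least $\sqrt n/2$ and variance at most its mean. Chebyshev's inequality finishes the proof.
\end{proof}

We now prove the upper bound for a fixed multiset.

\begin{prop}\label{prop:upper}
Let $\Omega$ be a fixed multiset of size $m\le n$. Put $h=h(\Omega)$ and $\vartheta=h\kappa sL/m$. Then
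\[
\E\delta_s\le C\big(\E\delta_1+\sqrt\vartheta+\vartheta\big).
\]
The term $\E\delta_1$ can be deleted in cases (a) and (b) of Theorem \ref{thm:main}, with $C=C(p,M)$ in case (b).
\end{prop}
\begin{proof}
\emph{Step 1: truncation.} Let $Y=X\one_{\{|X|^2\le Q(s/n)\}}$ and $Z=X-Y$. By the definition of $\kappa$,
\begin{equation}\label{eq:trunc}
|Y|^2\le\kappa L,\qquad\E|Z|^2\le\int_0^{s/n}Q(u)\,du\le\frac{\kappa sL}{n}.
\end{equation}
Also, $|Y|^2$ is stochastically dominated by $\min\{Q(U),Q(s/n)\}\le\kappa\log(e/U)$. So $Y$ is $C\sqrt\kappa$-subgaussian. Splitting each entry in this way, write $\xi=\eta+\zeta$, where $\eta$ has i.i.d.\ entries distributed as $Y-\E Y$ and $\zeta$ has i.i.d.\ entries distributed as $Z-\E Z$. The $\eta_j$ are centered and $C\sqrt\kappa$-subgaussian, with $|\eta_j|^2\le4\kappa L$ and $\E|\eta_j|^2\le1$. Put $\Delta_k=\delta_k(\Phi_\eta)$ and $R=\|\Phi_\zeta\|$.

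\emph{Step 2: the large entries.} We have $mR^2=\|V_\zeta\|^2\le h\|\zeta\|_*^2$. Let $\zeta'=(\varepsilon_j\zeta_j)_j$, with independent random signs $\varepsilon_j$. Given $\zeta$, each Fourier coefficient of $\zeta'$ is $C\norm{\zeta}$-subgaussian. Hence
\[
\E_\varepsilon\|\widehat{\zeta'}\|_{L_4}^2\lesssim\norm{\zeta}^2,\qquad\E_\varepsilon\|\widehat{\zeta'}\|_\infty^2\lesssim\norm{\zeta}^2\log n .
\]
By symmetrization and \eqref{eq:trunc}, $\E\|\zeta\|_*^2\le4\E\|\zeta'\|_*^2\lesssim\kappa sL$. Thus $\E R^2\lesssim\vartheta$.

If $a,b\ge0$ and $|a-b|\le R$, then $b\le1+|b^2-1|^{1/2}$ gives
\[
|a^2-1|\le|b^2-1|+2bR+R^2\le2|b^2-1|+2R+2R^2 .
\]
Apply this to $\norm{\Phi_\xi x}$ and $\norm{\Phi_\eta x}$ for unit vectors $x$, in both orders. We obtain
\begin{equation}\label{eq:perturb}
\E\delta_s\le2\E\Delta_s+C(\sqrt\vartheta+\vartheta),\qquad\E\Delta_1\le2\E\delta_1+C(\sqrt\vartheta+\vartheta).
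\end{equation}

\emph{Step 3: the small entries.} Expanding the square gives
\[
\norm{V_x\eta}^2=m\sum_l|x_l|^2\norm{\Phi_\eta e_l}^2+G_x,\qquad G_x=\sum_{j\ne j'}\eta_j\overline{\eta_{j'}}\innerp{V_xe_j,V_xe_{j'}} .
\]
For a unit vector $x$, the sum over $l$ is an average of squared column norms. Hence
\begin{equation}\label{eq:diag}
\Delta_s\le\Delta_1+m^{-1}\sup_{x\in D_s}|G_x| .
\end{equation}
Let $\eta'$ be an independent copy of $\eta$, and let $I$ be a uniformly random subset of $\Z_n$. Write $\eta_I=\eta\one_I$. Then $G_x=4\E_I\innerp{V_x\eta_I,V_x\eta_{I^c}}$. For fixed $I$, the pair $(\eta_I,\eta_{I^c})$ has the law of $(\eta_I,\eta'_{I^c})$. Moreover, $\innerp{V_x\eta_I,V_x\eta'_{I^c}}$ is the conditional expectation of $\innerp{V_x\eta,V_x\eta'}$ given the latter pair. Jensen's inequality yields
\begin{equation}\label{eq:decouple}
\E\sup_{x\in D_s}|G_x|\le4\,\E\sup_{x\in D_s}|\innerp{V_x\eta,V_x\eta'}| .
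\end{equation}

By Lemma \ref{lem:gamma} and \eqref{eq:radius}, there are maps $\pi_k:D_s\to D_s$ with at most $2^{2^k}$ values such that $\pi_0=0$, $\pi_kx\to x$, and
\[
\sup_{x\in D_s}\sum_{k\ge1}2^{k/2}\|\pi_kx-\pi_{k-1}x\|_*\lesssim\sqrt{sL}.
\]
With $y_k=\pi_kx-\pi_{k-1}x$, we have
\begin{equation}\label{eq:telescope}
\innerp{V_x\eta,V_x\eta'}=\sum_{k\ge1}\innerp{V_{y_k}\eta,V_{\pi_kx}\eta'}+\sum_{k\ge1}\innerp{V_{\pi_{k-1}x}\eta,V_{y_k}\eta'} .
\end{equation}
Let $\Gamma=\sup_{x\in D_s}\norm{V_x\eta'}$. Given $\eta'$, the $k$th term of the first sum is a linear form in $\eta$ whose coefficient vector has norm at most $\sqrt h\,\|y_k\|_*\Gamma$. Its modulus therefore exceeds $Cu2^{k/2}\sqrt{\kappa h}\,\|y_k\|_*\Gamma$ with probability at most $2\exp(-u^22^k)$. As $x$ varies, there are at most $2^{2^{k+1}}$ such terms. For $u\ge2$, a union bound over all terms and levels shows that the first sum has modulus at most $Cu\sqrt{\kappa hsL}\,\Gamma$ for all $x\in D_s$, except with conditional probability $Ce^{-u^2}$.

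The second sum in \eqref{eq:telescope} is treated in the same way after conditioning on $\eta$. Since $\E\Gamma^2\le m(1+\E\Delta_s)$, inequalities \eqref{eq:diag} and \eqref{eq:decouple} give
\[
\E\Delta_s\le\E\Delta_1+C\sqrt\vartheta\,\sqrt{1+\E\Delta_s}.
\]
The left side is finite because $\eta$ is bounded. It follows that
\begin{equation}\label{eq:light}
\E\Delta_s\le2\E\Delta_1+C(\sqrt\vartheta+\vartheta).
\end{equation}
Together with \eqref{eq:perturb}, this proves the first assertion.

\emph{Step 4: the column norms.} By \eqref{eq:perturb} and \eqref{eq:light}, it remains to show that $\E\Delta_1\le C(\sqrt\vartheta+\vartheta)$ in cases (a) and (b). In both cases there is a number $b$ with
\begin{equation}\label{eq:moments}
\E|\eta_0|^{2k}\le k!\,b^{k-1}\quad(k=2,3,\dots),\qquad b\log n\le C\kappa sL .
\end{equation}
In case (a), take $b=4\kappa L$. In case (b), H\"older's inequality and the subgaussian moment bounds give
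\[
\E|\eta_0|^{2k}\le\big(\E|\eta_0|^p\big)^{2/p}\big(\E|\eta_0|^{(2k-2)p/(p-2)}\big)^{1-2/p}\le4M^2\big(C(p)\kappa k\big)^{k-1}.
\]
So $b=C(p,M)\kappa$ works, since $k^{k-1}\le e^{k-1}k!$ and $\log n\le sL$.

Let $w_t\le4h$ be the multiplicity of $t$ in $\Omega$. Then $m\norm{\Phi_\eta e_l}^2=\sum_tw_t|\eta_{t-l}|^2$ is a sum of independent terms. By \eqref{eq:moments}, their $k$th moments add up to at most $k!\,m(4hb)^{k-1}$. Bernstein's inequality and a union bound over $l$ give
\[
\E\max_l\big|\norm{\Phi_\eta e_l}^2-\E|\eta_0|^2\big|\lesssim\sqrt{\frac{hb\log n}{m}}+\frac{hb\log n}{m}\le C(\sqrt\vartheta+\vartheta).
\]
Finally, the triangle inequality in $L_2$, \eqref{eq:trunc} and $m\le n$ give
$0\le1-\E|\eta_0|^2\le2(\E|\zeta_0|^2)^{1/2}\le2\sqrt\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Remark \ref{rem:sidon}]
Apply Proposition \ref{prop:upper} conditionally on $\Omega$. Proposition \ref{prop:omega}(i) gives $\E\vartheta\lesssim\theta$, and hence $\E\sqrt\vartheta\lesssim\sqrt\theta$. This proves the upper bounds. The lower bound follows from Proposition \ref{prop:lower}, applied on the event of Proposition \ref{prop:omega}(ii).

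Now let $\Omega$ be a Sidon set. If $y$ is supported on $\Omega$, then $\|\hat y\|_{L_4}^4=\norm{y*y}^2\le2\norm{y}^4$ by Cauchy--Schwarz. Consequently
\[
\norm{\vA_x^*y}\le\|\hat x\|_{L_4}\|\hat y\|_{L_4}\le2^{1/4}\|x\|_*\norm{y},
\]
so $h(\Omega)\le\sqrt2$. Apply Proposition \ref{prop:upper}, and Proposition \ref{prop:lower} with $w=1$.
\end{proof}

The same argument shows that $1+\delta_s\gtrsim\theta\kappa_0/\kappa$ with probability at least $1/4$. For each law in the table, $\kappa_0\asymp\kappa$ once $s/n$ is small. For these laws the lower bound is therefore not caused by rare events.

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
An average over $m+1$ rows is the mean of the $m+1$ averages obtained by omitting one row. By the triangle inequality, $\E\delta_s$ is therefore nonincreasing in $m$.

Let $m_1=\lceil C_1\delta^{-2}\kappa s\log n\rceil$, where $C_1=C_1(p,M)\ge1$ is chosen below. For large $n$,
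\[
\log n\le m_1\le\kappa s\log^{3/2}n\le n/\log^{3/2}n .
\]
H\"older's inequality gives $\kappa\le M^2(n/s)^{2/p}$. Thus, again for large $n$,
\begin{align*}
L=\log\frac n{m_1}+\log\frac{em_1}{s}&\le\log\frac n{m_1}+\frac32\log\log n+\log(eM^2)+\frac2pL\\
&\le3\log\frac n{m_1}+\frac2pL .
\end{align*}
For $m=m_1$ this gives $\mu L\le\frac{3p}{p-2}\log n$, and so $\theta\le\frac{3p}{p-2}\delta^2/C_1$. If $C_1$ is large, Theorem \ref{thm:main}(b) yields $\E\delta_s\le\delta$. Hence $m_*\le m_1$.

Conversely, some realization with $m_*$ rows has $\delta_s\le1/2$. Any $s$ of its columns are linearly independent, so $m_*\ge s$. Since $s\ge2$, its columns have mutual distances at least $1$, and their norms are at most $3/2$. Comparing volumes in $\R^{2m_*}$ gives $n\le4^{2m_*}$.

Put $m=\max\{m_*,\lceil\log n\rceil\}$. Then $m\lesssim m_*$ and $s\le m\le m_1$, and $\E\delta_s\le1/2$ for this $m$. As $m\ge s$, we have $\mu L\ge\log n$. The lower bound in \eqref{eq:main} now gives $3/2\ge c\kappa s\log n/m$, as required.
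\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subg}]
Let $m_1=\lceil C_1\delta^{-2}As\log n\rceil$, with $C_1=C_1(B)$ large. Suppose first that $m_1\le m<2m_1$. For large $n$ we have $m\le As\log^{3/2}n\le n/\log^{3/2}n$ and $A\le\log n$. Therefore
\[
L\le\log(n/m)+1+\tfrac52\log\log n\le4\log(n/m),
\]
that is, $\mu L\le4\log n$. By Proposition \ref{prop:omega}(i), $h(\Omega)\lesssim A\mu$ except with probability $n^{-3A}$. Fix such an $\Omega$, and apply Theorem \ref{thm:KMR} to $\mathcal A=\{V_x/\sqrt m:x\in D_s\}$. Here $d_F=1$. Lemma \ref{lem:gamma} and \eqref{eq:radius} give
\[
\gamma^2\lesssim\frac{A\mu sL}{m}\lesssim\frac{\delta^2}{C_1},\qquad d^2\lesssim\frac{A\mu}{m}\Big(\sqrt s+\frac{s}{\log^2n}\Big).
\]
We always have $A\mu\le\log^2n$, which is $\lesssim\sqrt s$ if $s>\sqrt n$. If $s\le\sqrt n$, then $\mu\le8$ and $A\le\log(es)$, so again $A\mu\lesssim\sqrt s$. Thus $d^2\lesssim s/m$. For large $C_1$, Theorem \ref{thm:KMR} with $u=\delta/2$ gives
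\[
\PP(\delta_s>\delta\mid\Omega)\le2\exp\big(-c(B)\delta^2m/s\big)\le n^{-3A}.
\]

For general $m_1\le m\le n$, split the draws into at most $n$ blocks with sizes in $[m_1,2m_1)$. The constant $\delta_s$ of the whole matrix is at most the largest of the constants of the normalized blocks. The failure probability is thus at most $2n^{1-3A}\le n^{-A}$.
\end{proof}

\end{document}
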